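# When Simple Steps Succeed: Optimal Cost and a Sharp Robustness Threshold for Step-Based Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-based recourse guides a rejected user through a sequence of recommended directions. The StEP method of Hamer et al. (2024) derives these directions from axioms, which fix them up to a weight function $\alpha$. The axioms leave open whether the path ends in acceptance, what it costs, and whether it survives the user's deviations. We answer these questions for arbitrary datasets with $n$ accepted points and $m$ features. The weights proposed for StEP can trap users forever. In contrast, after a small random shift of the data, the weight $z^{-k}$ reaches acceptance at $1+\tilde O((m+\log n)/k)$ times the cost of the cheapest accepted point. This rate is optimal among StEP rules, and the guarantee extends to every norm and to conic actionability constraints. We then consider users who deviate adversarially and whose steps carry noise of radius $s$. Here success has a sharp threshold in high dimension, at $|(\log\alpha)'|=\sqrt{2m\log n}/s$. Above it, one rule succeeds on every dataset in a number of rounds that does not depend on $m$ or $n$. Below it, every StEP rule can be made to take $n^{\Omega(1)}$ rounds.

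## 1 Introduction

A lender turns down an applicant and tells them which way to move. The applicant moves, imperfectly, comes back, and receives a new direction. Will they ever get the loan, and how much effort will they waste on the way?

Hamer et al. (2024) formalize this interaction as *direction-based recourse*. Their method, Stepwise Explainable Paths (StEP), recommends a weighted sum of the vectors from the user to the accepted training points. Unlike the instruction to copy the nearest accepted person, this advice varies continuously and commits to no target. Its authors characterize a single recommendation axiomatically, and observe in experiments that repeated recommendations usually succeed, are cheap, and tolerate noise. None of these observations follows from the axioms: pulls toward different points can cancel, or can average to a direction that serves none of them. We determine **how concentrated the weights must be** for the observations to hold on every dataset.

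### 1.1 Our Contributions

As a starting point, we show that a StEP rule succeeds for almost every user on every dataset exactly when $z^m\alpha(z)$ is non-increasing (Section 3). Both weight families proposed for StEP fail this test. We then prove two main results.

**Near-optimal cost (Section 4).** Shift the data by one random vector of relative size $\sigma$. For large $k$, the weight $z^{-k}$ then has expected cost

$$1+O\Big(\frac{\log n+m\log(1/\sigma)}{k}\Big)$$

times that of the cheapest accepted point, for every user and dataset. For $\sigma\le k^{-2}$, no equally steep weight has a better rate. The upper bound extends to arbitrary, even asymmetric, norms and to constraints such as features that can only increase.

**A sharp robustness threshold (Section 5).** Suppose that the user takes steps of length at most $h$, chosen adversarially subject to advancing $\kappa h$ along the recommendation, and that each step is perturbed by noise of radius $s$. Put $\lambda_c=\sqrt{2m\log(n+1)}/s$. For $\theta>1$, the weight $e^{-\theta\lambda_c z}/z$ brings a user at distance $r$ to acceptance in about $r/(\kappa h(1-1/\theta))$ rounds. Pointing straight at the nearest accepted point can require about $r/(\kappa h)$. The constant in $\lambda_c$ is exact for $\kappa\le0.9$ as $m,n\to\infty$ with $\log n=o(m)$.

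### 1.2 Related Work

Most recourse methods compute a target point (Wachter et al., 2017; Ustun et al., 2019) or a path in a graph (Poyiadzi et al., 2020). Fokkema et al. (2023) show that a single recommendation cannot always be both continuous and valid, which is one reason to iterate. Pawelczyk et al. (2023) and Xuan et al. (2024) design recourse for noisy execution, and Yueksel (2026) analyzes the validity of a single closed-form step. We know of no earlier worst-case bound on the cost or duration of StEP.

The StEP direction is a mean shift direction (Comaniciu and Meer, 2002), and similar fields appear in associative memories. The condition in Theorem 3.1 is the one under which Dembo and Zeitouni (1988) exclude spurious memories by the maximum principle. We claim no novelty for that condition. We prove the almost-everywhere statement that recourse needs, including the borderline case. The absence of spurious attractors does not by itself bound the length of a path.

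Our cost bound combines two known devices. One is a measure that expands along a flow, as in Rantzer's (2001) dual Lyapunov theorem and in gravitational allocation (Holden et al., 2018). The other is the use of Jensen's inequality on an averaged velocity, as in rectified flow (Liu, Gong and Liu, 2023). Related fields drive generative models (Xu et al., 2022; Wang et al., 2026), and Biccari et al. (2026) relate late-time flow matching to nearest neighbors. Our bound compares the whole path of each individual user with that user's optimum, and has a matching lower bound.

The value $\lambda_c$ is the freezing point of the random energy model (Derrida, 1980), which Lucibello and Mézard (2024) use to study the retrieval of random patterns. The integration by parts in Lemma 5.2 is modeled on a standard spin glass calculation (Talagrand, 2003). Our upper bound concerns worst-case data, every starting point and an adaptive user. It differs from results on escaping saddle points (Jin et al., 2017) in that the underlying potential may have spurious local minima.

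## 2 Preliminaries

Let $m\ge2$, and let $Y\subset\mathbb R^m$ be the set of $n\ge1$ training points accepted by a classifier $f$. If the data are clustered, $Y$ is the accepted part of one cluster. Write $\|\cdot\|$ for the Euclidean norm, $z_y=\|y-x\|$, and $r(x)=\min_{y\in Y}z_y$. A *weight* is a $C^1$ function $\alpha:(0,\infty)\to(0,\infty)$. The StEP direction at $x\notin Y$ is

$$d(x)=\sum_{y\in Y}\alpha(z_y)\,(y-x).\tag{1}$$

A data-driven rule sees $f$ only on the data, so some assumption on $f$ is needed. We say that $f$ has *margin* $\gamma$ if it accepts every $x$ with $r(x)\le\gamma$. If $f$ thresholds an $L$-Lipschitz score, this holds once we keep in $Y$ only the points that clear the threshold by $L\gamma$. We assume nothing else about $f$. Our lower bounds apply to the classifier that accepts no other points.

An *exact user* follows the curve $\dot x=d(x)$. Multiplying $d$ by a positive function does not change this curve. Section 5 treats finite, inexact steps.

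**Example 2.1.** A loan depends on years of education and years of employment, and neither can decrease. The accepted profiles are $(3,1)$ and $(1,3)$, and the applicant is at $(0,0)$. Every rule of the form (1) sends the applicant along the diagonal. Once they pass $(1,1)$, neither profile is reachable. Thus an average of feasible recommendations can lead to a dead end.

## 3 Valid Stepwise Paths

Call $\alpha$ *universally valid* if, for every $Y$ and almost every starting point, the exact user's path satisfies $\inf_t r(x(t))=0$. Such a user is accepted by every classifier with positive margin. A null set must be excluded, since $d$ vanishes midway between two points.

**Theorem 3.1.** *A weight $\alpha$ is universally valid if and only if $g(z)=z^m\alpha(z)$ is non-increasing.*

*Proof.* Suppose that $g'(z_0)>0$, and take $Y=\{\pm z_0e_j:j\le m\}$. Then $d(0)=0$, and the Jacobian of $d$ at the origin is

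$$-2\big(m\alpha(z_0)+z_0\alpha'(z_0)\big)I=-2z_0^{1-m}g'(z_0)I.$$

The origin is asymptotically stable, so it traps an open set of users.

Now suppose that $g'\le0$. Write $d=\sum_y g(z_y)E_y$, where $E_y=(y-x)/z_y^m$ is divergence-free. Then

$$\operatorname{div}d=-\sum_y g'(z_y)z_y^{1-m}\ge0.\tag{2}$$

We first show that $Z=\{x\notin Y:d(x)=0\}$ is null. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. By (2), all the numbers $g'(z_y)$ therefore vanish almost everywhere on $Z$. Applying the same fact repeatedly gives

$$\sum_y g(z_y)\,\partial^aE_y=0\quad\text{almost everywhere on }Z$$

for every multi-index $a$. If $Z$ is not null, these identities all hold at some $x^*$. The analytic field $\sum_y g(\|y-x^*\|)E_y$ then vanishes to infinite order at $x^*$, and hence on the connected set $\mathbb R^m\setminus Y$. This is impossible, since the field is unbounded near $Y$.

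Fix $\gamma>0$ and a closed ball $B$ with $Y$ in its interior. Paths cannot leave $B$. Let $F$ be the compact set of starting points in $B$ whose paths stay in $\{r\ge\gamma\}$. The field $d$ is the gradient of $-\sum_y\int_1^{z_y}u\alpha(u)\,du$, so $\int_0^\infty\|d\|^2dt<\infty$ along these paths. The integrand is Lipschitz in $t$, so $d\to0$. Every path from $F$ thus eventually stays in any given open set $O\supset Z$.

By (2), the flow $\Phi_t$ does not decrease volume. Fatou's lemma gives

$$\operatorname{vol}F\le\liminf_{t\to\infty}\operatorname{vol}\{x\in F:\Phi_t(x)\in O\}\le\operatorname{vol}O.$$

Hence $F$ is null. A countable union over $\gamma$ and $B$ completes the proof. ∎

The trap uses only the behavior of $\alpha$ near $z_0$. The *volcano* and *sloped* weights of Hamer et al. are bounded near zero, so both have traps. The volcano weight in their experiments decays as $z^{-2}$, and has traps at arbitrarily large distances from the data when $m\ge3$. Their privacy theorem assumes $\alpha(z)\le C/z$. This forces $g(z)\to0$ as $z\to0$, so it covers no universally valid weight.

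## 4 Near-Optimal and Actionable Recourse

A valid path may still be long, or may ask for changes that the user cannot make. We address both concerns together.

A *cost* is a convex, positively homogeneous function $c:\mathbb R^m\to[0,\infty)$ that vanishes only at $0$. A path costs $\int c(\dot x)\,dt$. The feasible changes form a closed convex cone $K$ with nonempty interior, and a path is *actionable* if $\dot x\in K$ throughout. For a user at $x_0\notin Y$, let

$$\mathrm{OPT}=\min\{c(y-x_0):y\in Y,\ y-x_0\in K\},$$

which we assume to be finite. Let $V=\operatorname{vol}\{c\le1\}$, and let $\nu$ be the fraction of this volume that lies in $K$. For an $\ell_p$ cost with $j$ features that can only increase, $\nu=2^{-j}$.

### 4.1 A Cost Guarantee

We allow the weight of $y$ to be a function $w(y-x)$ of the whole displacement. To break symmetries such as the one in Example 2.1, the mechanism draws one random vector $\zeta$ at the outset and uses $Y+\zeta$ in place of $Y$.

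**Theorem 4.1.** *Fix $c$, $K$, $\sigma\in(0,1)$ and $k\ge m+2$. There are a function $w\ge0$, homogeneous of degree $-k$, and a set $S\subseteq\{c\le1\}$ with the following property. For every $Y$ and $x_0$, let $\zeta$ be uniform on $\sigma\,\mathrm{OPT}\cdot S$. Then the exact user's path is almost surely actionable and converges to a point of $Y+\zeta$, and*

$$\mathbb E[\mathrm{cost}]\le(1+\sigma)\exp\Big(\frac{\log(n/\nu)+m\log(11/\sigma)}{k-m}\Big)\,\mathrm{OPT}.$$

*For Euclidean cost without constraints, one can take $S$ to be the unit ball and use (1) with $\alpha(z)=z^{-k}$.*

In particular, the user is accepted whenever the shift is shorter than the margin. Shrinking the shift has only a logarithmic effect on the required $k$.

*Proof.* We begin with a lemma about unshifted data and a random starting point.

**Lemma 4.2.** *Let $w$ be $C^1$ away from $0$ and homogeneous of degree $-k$, with $0\le w\le c^{-k}$. Put $q=k-m$ and*

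$$W(x)=\sum_y w(y-x),\qquad M(x)=\frac1{W(x)}\sum_y w(y-x)(y-x).$$

*Let $X_t$, $0\le t<\tau$, be the maximal solution of $\dot X=M(X)$ in $\Omega=\{x\notin Y:W(x)>0\}$. If $X_0$ has density at most $AW$, then $X_t$ almost surely converges to a point of $Y$, and*

$$\mathbb E[\mathrm{cost}]\le\frac q{q-1}R,\qquad\text{where }R=\Big(\frac{AnmV}{q}\Big)^{1/q}.$$

*Proof.* Euler's identity gives $\operatorname{div}_a(w(a)a)=(m-k)w(a)$, so $\operatorname{div}(WM)=qW$. For the flow $\Phi_t$ of $M$, Liouville's formula yields

$$\frac{d}{dt}\log\big(W(\Phi_tx)\det D\Phi_t(x)\big)=M\cdot\nabla\log W+\operatorname{div}M=q.$$

The flow is injective. Hence the law of $X_t$, restricted to the event $t<\tau$, has a density $p_t$ with

$$p_t\le Ae^{-qt}W.\tag{3}$$

Given $X_t=x$, draw $y\in Y$ with probability $w(y-x)/W(x)$. By convexity, $c(M(x))$ is at most the conditional mean of $c(y-x)$. The factor $W$ in (3) cancels the normalization of this draw, so for $u>0$,

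$$\Pr[t<\tau,\ c(y-X_t)>u]\le Ae^{-qt}\,n\int_{c(a)>u}c(a)^{-k}\,da=\Big(\frac{Re^{-t}}u\Big)^q.$$

Here we used $\operatorname{vol}\{c\le u\}=Vu^m$. It follows that

$$\mathbb E[c(M(X_t));\,t<\tau]\le\int_0^\infty\min\{1,(Re^{-t}/u)^q\}\,du=\frac q{q-1}Re^{-t}.$$

Integrating over $t$ proves the cost bound. In particular, the path almost surely has finite length, and therefore has a limit.

It remains to exclude stalls and dead ends. Let $Q$ be a closed ball disjoint from $Y$, with rational center and radius. Since $M$ is bounded on $Q\cap\Omega$, (3) gives

$$\mathbb E\int_0^\tau\mathbf 1_Q(X_t)\Big(1+\Big|\frac d{dt}\log W(X_t)\Big|\Big)dt\le\frac Aq\int_{Q\cap\Omega}\big(W+\|M\|\,\|\nabla W\|\big)\,dx<\infty.$$

Almost surely, the time integral is finite for all such $Q$. If the limit is not in $Y$, the path eventually stays in some $Q$. Then $\tau<\infty$ and $\log W(X_t)$ has a finite limit. The path thus converges in finite time to a point of $\Omega$, contradicting maximality. ∎

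We now choose $S$ and $w$. If $K=\mathbb R^m$, let $S=\{c\le1\}$ and take any homogeneous $C^1$ function with $c^{-k}/2\le w\le c^{-k}$. Otherwise, let $S$ be a compact subset of $\{c\le1\}\cap\operatorname{int}K$ with volume at least $\nu V/2$. The set

$$K'=\{a+\sigma a':a\in K,\ c(a)=1,\ a'\in S\}$$

is a compact subset of $\operatorname{int}K$ and does not contain $0$. Choose a smooth $w$ on the unit sphere and extend it homogeneously, so that $0\le w\le c^{-k}$ everywhere, $w=0$ outside $K$, and $w\ge c^{-k}/2$ on $K'$. Every direction is then a nonnegative combination of vectors in $K$, so the path is actionable.

Rescale so that $\mathrm{OPT}=1$, attained at $y^*$. Shifting the data by $\zeta$ is equivalent to starting at $X_0=x_0-\zeta$. This point has density at most $2/(\nu V\sigma^m)$, and almost surely

$$W(X_0)\ge w(y^*-x_0+\zeta)\ge(1+\sigma)^{-k}/2.$$

Lemma 4.2 applies with $A=4(1+\sigma)^k/(\nu V\sigma^m)$. Since $4m/q\le2^m$ and $(1+\sigma)^m\le2^m$, we obtain

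$$R\le(1+\sigma)\big(n(4/\sigma)^m/\nu\big)^{1/q}.$$

Finally, $q/(q-1)\le e^{2/q}\le e^{m/q}$ and $4e<11$. ∎

### 4.2 A Matching Lower Bound

A large exponent makes the advice sensitive to small changes in the user's profile. We show that this sensitivity is needed. Consider Euclidean cost without constraints, and put $\Gamma=\log n+m\log(1/\sigma)$.

**Theorem 4.3.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $k\ge8$, $0<\sigma\le k^{-2}$ and $n\ge2m$, and let $\alpha$ be any weight with $|z\alpha'(z)|\le k\alpha(z)$ for all $z$. There is an instance with at most $n$ accepted points and $\mathrm{OPT}=1$ on which, for every shift $\|\zeta\|\le\sigma$, the exact user cannot come within $1/k$ of $Y$ before traveling*

$$1+c_0\min\{1,\Gamma/k\}-C_0/k.$$

Since $\Gamma\ge4\log k$, the last term is of lower order as $k\to\infty$. For large $k\ge\Gamma$, the best achievable ratio is therefore $1+\Theta(\Gamma/k)$.

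*Proof.* Take $x_0=0$. As before, we keep the data fixed and start at $-\zeta$. The user must then come within $2/k$ of $Y$.

**Case 1: $\log n\ge m\log(1/\sigma)$.** Let $\Delta=\min\{1,(\log n)/k\}/12$, and note that $\Delta\ge\sigma$. Put one point at $-e_1$ and $n-1$ points on the segment from $(1+\Delta)e_1$ to $(1+2\Delta)e_1$. The user's distance from the first axis never increases, so it stays at most $\sigma$.

At any such position with $x_1=-\sigma$, all distances $z_y$ lie in $[1-\Delta,1+4\Delta]$. Any two weights therefore differ by a factor of at most $e^{6\Delta k}\le\sqrt n$. As $n-1>\sqrt n$, the first coordinate of $d$ is positive there. The user never crosses $x_1=-\sigma$, and must travel $1+\Delta-O(1/k)$.

**Case 2: $\log n<m\log(1/\sigma)$.** Take $Y=\{(e_m\pm e_j)/\sqrt2:j<m\}$, and let $\pi_{j\pm}$ be the weights normalized to sum to one. After a time change,

$$\dot x_m=\frac1{\sqrt2}-x_m,\qquad\dot x_j=\frac{\pi_{j+}-\pi_{j-}}{\sqrt2}-x_j\quad(j<m).$$

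Write $x'=(x_1,\dots,x_{m-1})$. While $\|x'\|\le1/k$,

$$z_{j\pm}^2=\|x-e_m/\sqrt2\|^2+\tfrac12\mp\sqrt2\,x_j\ge\tfrac14.$$

In this range, $\log\alpha$ is $2k$-Lipschitz as a function of $z^2$. Any two weights are thus within a factor $e^6$, so $\pi_{j\pm}\le e^6/m$ and

$$|\pi_{j+}-\pi_{j-}|\le4\sqrt2\,e^6k|x_j|/m.$$

Grönwall's inequality gives $\|x'(t)\|\le\sigma e^{Ckt/m}$ with $C=4e^6$. Since $\sqrt\sigma\le1/k$, the bound $\|x'\|\le1/k$ persists until

$$t_0=\min\Big\{1,\frac{m\log(1/\sigma)}{2Ck}\Big\}.$$

Until then the user is at distance at least $1/2$ from $Y$. At time $t_0$ they are within $2/k$ of $\Delta e_m$, where $\Delta=(1-e^{-t_0})/\sqrt2\ge t_0/3$. That point is at distance at least $1-\Delta/\sqrt2$ from $Y$. The total length is therefore at least $1+(1-1/\sqrt2)\Delta-O(1/k)$.

In each case, the term of $\Gamma$ that we used is at least $\Gamma/2$. ∎

## 5 Robustness to User Interference

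We return to the rule (1), with Euclidean distances and no constraints. Fix a step length $h>0$ and a noise level $\beta\in(0,1]$, and put $s=\beta h$. For $\kappa\in(0,1]$, a *$\kappa$-compliant user* moves by

$$x_{t+1}=x_t+a_t+s\xi_t,\qquad\|a_t\|\le h,\qquad a_t\cdot d(x_t)\ge\kappa h\|d(x_t)\|.\tag{4}$$

The intended move $a_t$ may depend arbitrarily on the data and the history. The noise $\xi_t$ is then drawn independently and uniformly from the unit ball. The case $\kappa=1$ is the user-interference model of Hamer et al., except that they draw the noise from the unit sphere. Let $T$ be the first round with $r(x_T)\le\gamma$, and define

$$\lambda_c=\frac{\sqrt{2m\log(n+1)}}{s}.$$

### 5.1 Success Above the Threshold

**Theorem 5.1.** *Let $\alpha(z)=e^{-\lambda z}/z$ with $\lambda=\theta\lambda_c$ and $\theta>1$. Put $b=\kappa(1-1/\theta)$, and suppose that $\gamma\ge10h/b+2(\log n)/\lambda$. For every $Y$, every $x_0$ with $r_0=r(x_0)>\gamma$, and every $\kappa$-compliant user,*

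$$\mathbb E[T]\le\frac{r_0}{bh}+\frac{10}{b^2}\log\frac{r_0}\gamma.$$

Even when $Y$ is a single point, a user who intends to advance exactly $\kappa h$ per round needs $(r_0-\gamma)/(\kappa h)$ rounds in expectation, by convexity of the distance. The leading term is thus optimal up to the factor $1-1/\theta$.

*Proof.* Define

$$u_y=\frac{y-x}{z_y},\qquad\varphi(x)=-\frac1\lambda\log\sum_ye^{-\lambda z_y},\qquad\pi_y=e^{\lambda(\varphi-z_y)},\qquad v(x)=\sum_y\pi_yu_y.$$

The $\pi_y$ sum to one, $v$ is a positive multiple of $d$, and $\|v\|\le1$. Also, $r-(\log n)/\lambda\le\varphi\le r$. Combining Jensen's inequality with $\|y-x-a\|\le z_y-u_y\cdot a+\|a\|^2/(2z_y)$ gives

$$\varphi(x+a)\le\varphi(x)-v(x)\cdot a+\frac{\|a\|^2}{2r(x)}.\tag{5}$$

Progress is therefore governed by $\|v\|$, which is small when the pulls of different points cancel. The next lemma limits the cancellation after a noisy step, wherever the user aimed.

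**Lemma 5.2.** *Let $o\in\mathbb R^m$ satisfy $R:=r(o)-s\ge2s$, and let $\xi$ be uniform in the unit ball. Then*

$$\mathbb E\big[1-\|v(o+s\xi)\|^2\big]\le\frac{1+2s/R}\theta.$$

*Proof.* Let $H=\sum_y\pi_y/z_y$. Since $\nabla\pi_y=\lambda\pi_y(u_y-v)$ and $\operatorname{div}u_y=-(m-1)/z_y$,

$$\operatorname{div}v=\lambda(1-\|v\|^2)-(m-1)H.$$

Write $\mathbb E_B$ and $\mathbb E_S$ for averages over the ball and the sphere of radius $s$ about $o$. Points of the sphere are $o+s\omega$ with $\|\omega\|=1$. The divergence theorem gives $\mathbb E_B\operatorname{div}v=(m/s)\,\mathbb E_S[v\cdot\omega]$.

On the sphere, $u_y\cdot\omega=((y-o)\cdot\omega-s)/z_y$ and $\|y-o\|\le(1+s/R)z_y$. Hence

$$v\cdot\omega\le(1+s/R)\,N(\omega)-sH,\qquad N(\omega)=\max\Big\{0,\ \max_y\frac{(y-o)\cdot\omega}{\|y-o\|}\Big\}.$$

Every unit vector $e$ satisfies $\mathbb E\exp(t\,e\cdot\omega)\le\exp(t^2/2m)$. The usual bound for a maximum of $n+1$ subgaussian variables gives $\mathbb EN\le\sqrt{2\log(n+1)/m}$. Combining these facts,

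$$\lambda\,\mathbb E_B[1-\|v\|^2]\le(1+s/R)\lambda_c+m\,(\mathbb E_BH-\mathbb E_SH).\tag{6}$$

The two averages of $H$ nearly cancel. Indeed, $z_y=\varphi-(\log\pi_y)/\lambda$, and the entropy of $\pi$ is at most $\log n$. So $\sum_y\pi_yz_y\le r+(\log n)/\lambda$, and Jensen's inequality yields

$$\frac1r-\frac{\log n}{\lambda r^2}\le H\le\frac1r.$$

The function $1/r$ is $R^{-2}$-Lipschitz on the ball. Radial projection onto the sphere moves a uniform point of the ball by $s/(m+1)$ on average. Therefore

$$m\,(\mathbb E_BH-\mathbb E_SH)\le\frac s{R^2}+\frac{m\log n}{\lambda R^2}\le\frac32\lambda_c\frac{s^2}{R^2}\le\lambda_c\frac sR.$$

The middle step uses $\lambda_cs\ge1$, $m\log n\le\lambda_c^2s^2/2$ and $\lambda\ge\lambda_c$. Substituting into (6) proves the lemma. ∎

Let $r_t=r(x_t)$ and $\Psi_t=\varphi(x_t)-\kappa h\|v(x_t)\|$. Fix $t<T$, and write $\mathbb E_t$ for expectation given the history and $a_t$. By (4) and (5),

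$$\mathbb E_t\,\varphi(x_{t+1})\le\Psi_t+h^2/r_t.$$

Apply Lemma 5.2 at $o=x_t+a_t$, where $R\ge r_t-2h\ge r_t/2\ge2s$. Since $\|v\|\ge\|v\|^2$,

$$\mathbb E_t\|v(x_{t+1})\|\ge1-1/\theta-4h/r_t.$$

Together these give

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-D(r_t),\qquad D(u)=bh-5h^2/u.$$

The function $D$ is increasing, and $D(\gamma)\ge bh/2$. Hence

$$G(u)=\int_\gamma^u\frac{dz}{D(\max\{z,\gamma\})}$$

is increasing and concave on $\mathbb R$. As $\max\{\Psi_t,\gamma\}\le r_t$, we have $G'(\Psi_t)\ge1/D(r_t)$. Concavity now gives $\mathbb E_tG(\Psi_{t+1})\le G(\Psi_t)-1$.

For $t\le T$ we have $r_t\ge\gamma-2h$, so $\Psi_t\ge\gamma-3h-(\log n)/\lambda$. By the assumption on $\gamma$, this implies $G(\Psi_t)\ge-\gamma/(bh)$. For $u\ge\gamma$ we also have $1/D(u)\le1/(bh)+10/(b^2u)$, so

$$G(\Psi_0)\le G(r_0)\le\frac{r_0-\gamma}{bh}+\frac{10}{b^2}\log\frac{r_0}\gamma.$$

Summing the drift inequality gives $\mathbb E\min\{T,t\}\le G(\Psi_0)+\gamma/(bh)$ for every $t$. Letting $t\to\infty$ completes the proof. ∎

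This weight fails the test of Theorem 3.1 at all distances below $(m-1)/\lambda$. For fixed $\beta$ and $\theta$, and $\log n=o(m)$, that range is unboundedly many steps long. The user in (4) nevertheless escapes all of these traps. This supports the suggestion of Hamer et al. that noise helps StEP leave local minima.

### 5.2 Failure Below the Threshold

Define the *slope* of a weight as $\sup_{z\ge\gamma}|\alpha'(z)/\alpha(z)|$. The weight in Theorem 5.1 has slope $\theta\lambda_c+1/\gamma$.

**Theorem 5.3.** *Fix $h,\gamma>0$ and $\beta,\theta\in(0,1)$, and put $\delta=(1-\theta)^2/4$. Let $m,n\to\infty$ with $\log n=o(m)$, and let $\alpha$ be any weight, possibly depending on $m$ and $n$.*

*(a) If $\alpha$ has slope at most $\theta\lambda_c$, there are a set $Y$ of $n$ points, a start with $r(x_0)=O(1)$, and a $0.9$-compliant user such that $\Pr[T>n^{\delta/2}]\to1$.*

*(b) If $\alpha$ has slope at most $\theta\beta\lambda_c/2$ and $n\ge m^{2/\delta}$, the same holds for a $1$-compliant user.*

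In this regime $(\log n)/\lambda_c\to0$. So for any fixed $\theta>1$ and a large enough constant margin, Theorem 5.1 gives $\mathbb E[T]=O(1)$ from such starts. Thus $\lambda_c$ is the exact threshold for $\kappa\le0.9$. For larger $\kappa$, it is the threshold up to a factor $2/\beta$.

*Proof.* We use one standard inequality. If $F$ is $L$-Lipschitz on the unit sphere $\mathbb S^j$, $j\ge2$, then for $p\ge1$,

$$(\mathbb Ee^{pF})^{1/p}\le e^{(p-1)L^2/(2j)}\,\mathbb Ee^F.\tag{7}$$

This is Herbst's argument (Ledoux, 2001): the logarithmic Sobolev inequality $\operatorname{Ent}(\psi^2)\le(2/j)\mathbb E\|\nabla\psi\|^2$ (Mueller and Weissler, 1982) bounds the derivative of $p^{-1}\log\mathbb Ee^{pF}$ by $L^2/(2j)$.

**The dataset.** Let $\lambda$ be the slope of $\alpha$, and let $\vartheta=(1+\theta)/2$. Fix $\rho>\gamma+2h$ so large that $\chi=\rho/(\rho-2h)$ satisfies $\chi\theta<\vartheta$. Let $Y$ consist of $n$ independent copies of $\rho\omega$, where $\omega$ is uniform on the unit sphere $\mathbb S^{m-2}$ of the hyperplane $e_m^\perp$. Every $x$ with $\|x\|\le2h$ has $\gamma<r(x)\le2\rho$, so it suffices to keep the user in this ball.

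Let $x'$ be the projection of $x$ onto $e_m^\perp$. Call $x$ *tame* if $0<\|x\|\le2h$ and $\lambda\|x'\|\le\theta\lambda_cs$. We show that at a fixed tame point, the recommendation very likely points almost at the origin. Put

$$A=\alpha(\|\rho\omega-x\|),\qquad\bar d(x)=\frac{\mathbb E[A\,(\rho\omega-x)]}{\mathbb EA}.$$

As a function of $\omega$, $\log A$ is $L$-Lipschitz with $L=\chi\lambda\|x'\|$. For every unit $e\in e_m^\perp$, integration by parts on the sphere gives

$$(m-2)\,\mathbb E[A\,\omega\cdot e]=\mathbb E[\nabla A\cdot\nabla(\omega\cdot e)]\le L\,\mathbb EA.$$

Hence $\|\bar d(x)+x\|\le\eta\|x\|$, where $\eta=\chi\lambda\rho/(m-2)\to0$.

For i.i.d. vectors $X_i$ and $1\le p\le2$, symmetrization gives

$$\mathbb E\Big\|\sum_{i\le n}(X_i-\mathbb EX_i)\Big\|\le2\,\mathbb E\Big(\sum_{i\le n}\|X_i\|^2\Big)^{1/2}\le2\,(n\,\mathbb E\|X_1\|^p)^{1/p}.$$

Apply this to the summands of $d(x)$, each distributed as a vector of norm at most $2\rho A$, with $p=1/\vartheta$. For large $m$ and $n$, tameness gives $L^2\le2\vartheta^2(m-2)\log n$. By (7),

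$$\mathbb E\Big\|\frac{d(x)}{n\,\mathbb EA}-\bar d(x)\Big\|\le4\rho\,n^{\vartheta-1}\,n^{\vartheta(1-\vartheta)}=4\rho\,n^{-\delta}.$$

Let $\hat d$ and $\tilde d$ be the unit vectors along $d$ and $\bar d$, with $\hat d=e_1$ if $d=0$. For large $m$ and $n$, every fixed tame $x$ satisfies

$$\Big\|\tilde d(x)+\frac x{\|x\|}\Big\|\le2\eta,\qquad\mathbb E\|\hat d(x)-\tilde d(x)\|\le\frac{16\rho\,n^{-\delta}}{\|x\|}.\tag{8}$$

**Part (a).** The user will aim alternately at two points $\pm\ell e_m$, undoing the previous round's noise. Choose $\ell>0$ with $0.96h<\sqrt{4\ell^2+s^2}<h$, and consider the scripted trajectory

$$x_t=(-1)^t\ell e_m+s\xi_{t-1},\qquad a_t=(-1)^{t+1}\ell e_m-x_t,$$

where $\xi_{-1}$ is an extra noise vector. These positions are almost surely tame, and are independent of $Y$.

We check that the moves satisfy (4). Suppose first that $\|\xi_{t-1}\|=1$, $\xi_{t-1}\cdot e_m=0$ and $\hat d(x_t)=-x_t/\|x_t\|$. Then $\|a_t\|=\sqrt{4\ell^2+s^2}<h$, and

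$$a_t\cdot\hat d(x_t)=\frac{2\ell^2+s^2}{\sqrt{\ell^2+s^2}}\ge\frac{2\sqrt2}3\|a_t\|>0.9h.$$

The middle inequality is equivalent to $(2\ell^2-s^2)^2\ge0$. Both constraints hold strictly. They therefore continue to hold if the three equalities hold up to an error $\iota>0$ that depends only on $h$, $s$ and $\ell$.

The first two errors exceed $\iota$ with probability $e^{-\Omega(m)}=O(n^{-\delta})$. Otherwise $\|x_t\|\ge s/2$ for small $\iota$, and by (8) and Markov's inequality the third exceeds $\iota$ with probability $O(n^{-\delta})$. Let the user follow the script until it first violates (4), and play $h\hat d$ afterwards. The script lasts more than $n^{\delta/2}$ rounds with probability $1-O(n^{-\delta/2})$. By averaging, the same holds for some fixed $Y$ and $x_0$.

**Part (b).** Now every $x$ with $0<\|x\|\le2h$ is tame. Define a reference process, whose law does not depend on $Y$, by

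$$\tilde x_0=s\xi_{-1},\qquad\tilde x_{t+1}=\tilde x_t+h\tilde d(\tilde x_t)+s\xi_t.$$

If $\|\tilde x_t\|\le2h$, then (8) gives $\|\tilde x_{t+1}\|\le(1+2\eta+\beta)h\le2h$ for large $m$. So this process never leaves the ball.

Start the user, who plays $h\hat d$, at $\tilde x_0$. Given $Y$, couple their steps maximally with the reference steps for as long as the two processes agree. Uniform laws on balls of radius $s$ with centers $\Delta$ apart have total variation distance at most $\sqrt m\,\Delta/s$. The mean of $1/\|x\|$ over such a ball is largest when the ball is centered at the origin, so $\mathbb E\|\tilde x_t\|^{-1}\le2/s$.

By (8), the processes separate in any given round with probability $O(\sqrt m\,n^{-\delta})$. Since $\sqrt m\le n^{\delta/4}$, they agree for more than $n^{\delta/2}$ rounds with probability $1-O(n^{-\delta/4})$. Averaging again fixes $Y$ and $x_0$. ∎

## 6 Discussion and Conclusion

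The StEP axioms leave the weight function free, and this choice decides whether the method works. Slowly decaying weights admit traps. Sufficiently steep weights give nearly the cost of walking straight to the best accepted point, on every dataset. The required steepness is linear in the number of features for an exact user, and of order $\sqrt{m\log n}$ when the steps are finite and noisy.

Our results have limits. They treat continuous features, and they compare against the best accepted data point, which may be farther away than the decision boundary. General costs and actionability constraints are covered only for exact users. For fully compliant noisy users, a factor $2/\beta$ separates our bounds on the threshold. Finally, steep weights let a single training point decide the recommendation, so obtaining these guarantees under differential privacy will need a mechanism other than adding noise to (1).
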